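# Mind the gaps! Black-box steganography of bounded width wastes clustered entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamir (2024) undetectably hides a payload in the response of a language model, provided that the entropy is spread evenly along the response. We determine the cost of dropping this condition for black-box schemes of *width* $N$. In such a scheme the encoder explores at most $N$ candidate texts at each position, and the retriever has no access to the model. For fixed large $N$, small $\alpha$, and long responses of $L$ binary tokens with empirical entropy $H=\alpha L$, the best worst-case payload is
$$H\cdot\alpha^{1/(\log_2 N\,\pm\, O(\log\log N))}\quad\text{bits}.$$
The impossibility half is unconditional and holds for every $N$. It implies that using a constant fraction of the entropy requires width polynomial in $1/\alpha$, although width two suffices for evenly spread entropy. The matching scheme is efficient and undetectable. It assumes pseudorandom functions, and that $\alpha$ is chosen in advance.

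```
evenly spread   ....*........*........*........*....
clustered       ............**........**............
```
*Figure 1: Two responses with the same length and entropy. A star is a fair coin, and a dot is a token determined by the text before it. The second line is a small instance of our hard example: two independent clusters are placed side by side in a random slot of a longer interval, recursively.*

## 1 Introduction

Whoever controls the sampler of a language model can put its randomness to use. Christ, Gunn and Zamir [CGZ24] used it to plant a watermark that is invisible without a secret key, in responses of $L$ tokens with empirical entropy $\Omega(\lambda\sqrt L)$. Zamir [Zam24] replaced the watermark by an arbitrary payload, which is retrieved without knowing the prompt. His guarantee requires the response to be *saturated*: every window of $r\ge r_0$ tokens must hold about $\sqrt r$ bits of entropy. He remarks that some even spreading seems to be needed for technical reasons, and leaves its relaxation to future work.

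Low entropy alone is easy to handle. Say that an encoder has *width* $N$ if it explores at most $N$ candidate texts of each length. The two schemes above have width one. Suppose that every block of $1/\alpha$ tokens has one bit of min-entropy. Then the two-sample rejection sampler of Hopper, von Ahn and Langford [HAL09], with an error correcting code, hides $\Omega(\alpha L)$ bits in a response at width two. One might hope that a slightly larger width also copes with uneven entropy.

We show that no constant width does, for schemes that treat the model as a black box. We construct models with entropy $H=\alpha L$, placed on a random Cantor set, for which width $N$ allows only
$$O\big(H\cdot\alpha^{1/(\log N+2\log\log N+O(1))}\big)$$
bits of payload. The same example shows that, in the worst case, even a watermark requires entropy $L^{(1-o(1))/\log N}$.

We then show that this exponent is asymptotically correct, including its leading constant. For large $N$ we give an undetectable scheme that needs no spreading condition. To hide a bit per $r$ tokens it needs $r^{(1+o(1))/\log N}\,\mathrm{polylog}(r)$ entropy per $r$ tokens *on average*, where Zamir's scheme needs about $\sqrt r$ in *every* window.

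The closest earlier lower bound is that of Dedić, Itkis, Reyzin and Russell [DIRR09]: hiding $w$ bits per document takes $\Omega(2^w)$ samples. A related bound for watermarks that select one of $N$ complete outputs appears in [YPZ26]. These bounds say that one selection carries about $\log N$ bits. That is not enough for our purpose, since an encoder can make a new selection after every bit of entropy.

At width one, a polynomial loss already follows from Shannon's formula for causal side information [Sha58], applied to a memory with random defects [KT74]. That example fails at width two. Recent work gives capacity formulas for watermarking with causal [GVL+26] and non-causal [GKBB26] side information, feedback codes [GVG+26], and robust watermarks at constant entropy per token [MMP26]. Vaikuntanathan and Zamir [VZ26] study covert conversations at the optimal rate. To our knowledge, no earlier result shows that the *location* of the entropy forces a polynomial loss at every constant width.

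Our results concern peak width, and not the total number of model calls. The constants in our scheme are large, and we report no experiments.

### 1.1 Organization of the paper

Section 2 gives the definitions and the main theorem. Section 3 recalls what we use from Zamir's scheme, and Section 4 outlines both proofs. Section 5 proves the impossibility result. Section 6 presents and analyzes the scheme. Section 7 lists limitations and open problems.

## 2 Model and Preliminaries

Apart from width and the worst-case rate, the definitions follow [CGZ24, Zam24].

### 2.1 Preliminaries

The security parameter is $\lambda$, and $\log$ has base two. The first $t$ symbols of $y$ are denoted $y[:t]$. As in [Zam24], we treat the outputs of a pseudorandom function (PRF) as real numbers in $[0,1]$, and ignore negligible rounding errors. We use two standard martingale inequalities.

**Fact 2.1 (Doob).** If $g_0,\dots,g_K$ is a non-negative martingale and $q>1$, then $\|\max_i g_i\|_q\le\frac q{q-1}\|g_K\|_q$.

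**Fact 2.2 (Ville).** Suppose that an adapted sequence satisfies $\mathbb E[2^{X_i}\mid\text{past}]\le2^a$ for all $i$. Then, except with probability $2^{-\lambda}$, we have $\sum_{i\le n}X_i\le an+\lambda$ for all $n$ simultaneously.

### 2.2 Language Models and Empirical Entropy

Tokens are binary, as in the constructions of [CGZ24, Zam24]. A *model* maps a prompt and a string $x$ to a distribution of the next token, or to `done`. Sampling tokens until `done` produces a *response*. A model is *efficient* if it has a circuit of size $\mathrm{poly}(\lambda)$ and its responses have length $\mathrm{poly}(\lambda)$.

Fix a prompt. The *empirical entropy* $H_e(x)$ is $-\log$ of the probability that the response begins with $x$. It is the sum of the *surprisals* of the tokens of $x$, where a token of conditional probability $p$ has surprisal $-\log p$. A prefix or a response is *valid* if it has positive probability.

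### 2.3 Steganography of Bounded Width

A scheme consists of a random key $k$, an encoder $\mathsf{Steg}_k(\text{prompt},\text{payload})$ and a retriever $\mathsf{Retr}_k(y)$. It is *black-box* if the encoder has only oracle access to the model, and the retriever sees neither the model nor the prompt. The oracle returns the whole next-token distribution. We pad the payload with zeros, and say that $n$ bits are *retrieved* if $\mathsf{Retr}_k(y)$ begins with its first $n$ bits.

A scheme is *undetectable* if, for every efficient model, no efficient distinguisher can tell the encoder from honest sampling with non-negligible advantage. The distinguisher may query the model, and chooses prompts and payloads adaptively. It can check validity, so an undetectable encoder outputs a valid response with probability $1-\mathrm{negl}(\lambda)$.

**Definition 2.3 (Width).** An encoder *explores* $x$ if $x$ is a prefix of its output, or of a string on which it calls the model. It has *width* $N$ if in every execution it explores at most $N$ strings of each length.

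Prefixes count because an autoregressive model has to process them. Blockwise rejection sampling with at most $N$ attempts has width $N$. A beam search that keeps $m$ texts and extends each in $n$ ways, such as WaterMax [GF24], has width $mn$. The definition allows backtracking, and allows the choice among candidates to be postponed indefinitely.

**Definition 2.4 (Worst-case rate).** Let $R_N(\alpha)$ be the supremum of all $R$ for which some undetectable black-box scheme of width $N$ and some constant $c$ satisfy the following. For every efficient model, prompt and payload, it happens only with negligible probability that the response $y$ has $H_e(y)\ge\alpha\,\mathrm{len}(y)$ and yet fewer than $R\,\mathrm{len}(y)-c\lambda$ bits are retrieved.

Throughout the paper, put
$$b=\lceil\log N\rceil+1,\qquad K=64(b+1)^2N.$$

**Theorem 2.5.** For every $N\ge1$ and $0<\alpha\le1$,
$$R_N(\alpha)\le8\,\alpha^{1+1/\log K}.$$
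If PRFs exist, $N\ge2^{25}$ and $\alpha\le1/N$, then for an absolute constant $c_0>0$,
$$R_N(\alpha)\ge\frac{c_0}{\log^{10}(1/\alpha)}\;\alpha^{1+1/(\log N-3\log\log N-10)}.$$

In particular, $R_N(\alpha)\ge\varepsilon\alpha$ forces $K\ge(1/\alpha)^{1/\log(8/\varepsilon)}$. Since $K=O(N\log^2N)$, using a constant fraction of the entropy requires width polynomial in $1/\alpha$.

## 3 Overview of Zamir's Scheme

Zamir's retriever runs three watermark tests in parallel, one for each symbol in $\{0,1,\leftarrow\}$. When a test fires, the retriever appends its symbol to a string called the *code*, and restarts the tests. Its output is $\mathrm{decode}(\text{code})$, obtained by reading $\leftarrow$ as a backspace.

The encoder can simulate the retriever, so it knows the current code. It always promotes the *due* symbol. This is the next payload bit if $\mathrm{decode}(\text{code})$ is a prefix of the payload, and $\leftarrow$ otherwise.

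**Lemma 3.1 ([Zam24, Section 5]).** If the code has $A$ symbols, of which $W$ were not due when appended, then at least $A-2W$ bits are retrieved.

*Proof.* Split the decoded string into its longest correct prefix and the rest, and consider the length of the first part minus that of the second. A due symbol raises this quantity by one. Any other symbol lowers it by at most one. ∎

We keep this outer layer, and replace both the test and the sampler.

## 4 High-Level Overview

This section is only intuition. In our hard models each position is either *free*, meaning a fair coin, or *forced*, meaning a random function of the preceding text. The retriever cannot tell the two apart. At free positions the encoder can fork into $N$ candidates. Later it can keep the one it likes best, and thereby cause an event of probability about $1/N$. It cannot do so again before it meets more free positions.

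The encoder therefore acts like a battery that holds $\log N$ bits. Place two clusters of free positions side by side, and hide the pair in one of $K\gg N$ slots. The second cluster allows one more discharge, worth $\log N$ bits, but the retriever must pay $\log K$ bits to locate it. So the pair is no more useful than a single cluster. Each level of this recursion doubles the entropy and multiplies the length by $2K$, which gives the exponent $1/\log N$. The proof captures this by an $L^q$ inequality that is preserved from one level to the next.

Our scheme makes locations as cheap as possible. It cuts the text into chunks of entropy $B$. In each chunk it discharges the battery at the position divisible by the largest power of two. The cost of describing all these positions is the size of the subtree that they span in the dyadic tree. A fixed $B$ may be bad, so we draw it at random on a logarithmic scale. For *every* arrangement of $h$ bits of entropy among $r$ tokens, the average cost per chunk is then about $\log r/\log h$. The gain per chunk is about $\log N$, and exceeds the cost when $h>r^{1/\log N}$.

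## 5 Entropy on a Random Cantor Set

**Theorem 5.1.** Let $N,m\ge1$ and $D\ge0$ be integers, let $H=mb2^D$, and let $L\ge HK^D$ be an integer. There is a distribution over models of circuit size $\mathrm{poly}(N,L)$, all of whose responses have length $L$ and empirical entropy $H$, with the following property. For every oracle algorithm of width $N$, with no bound on its running time, and every fixed $A\subseteq\{0,1\}^L$, the output $y$ satisfies
$$\Pr[y\text{ is valid and }y\in A]\le4^{bm}\sqrt{|A|/2^L}.$$

The bound does not depend on $D$, while the entropy grows as $2^D$. A related phenomenon, in which biased coins at sparse random times cannot be reliably detected, is studied in [HK97, LPP01]. There the bias is fixed, whereas our encoder chooses its signal adaptively.

### 5.1 Flows

A *profile* of length $n$ is a set $S\subseteq\{1,\dots,n\}$ of free positions. It defines a random model that ignores the prompt and stops after $n$ tokens. After a string $x$, the next token is uniform if $\mathrm{len}(x)+1\in S$. Otherwise it equals $\beta(x)$, where the bits $\beta(x)$ are independent and uniform.

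**Definition 5.2.** An *$S$-flow* is a function $\mu:\{0,1\}^{\le n}\to[0,1]$ such that:

1. For each bit $a$ we have $\mu(xa)\le\mu(x)$, and $\mu(xa)\le\mu(x)/2$ if $\mathrm{len}(x)+1\notin S$.
2. For all $x$ and $j\le n-\mathrm{len}(x)$, we have $\sum_{z\in\{0,1\}^j}\mu(xz)\le N\mu(x)$.

For $g:\{0,1\}^n\to[0,\infty)$, let $V_S(g)=\sup_\mu\sum_y\mu(y)g(y)$, where $\mu$ ranges over $S$-flows.

**Lemma 5.3.** An algorithm of width $N$, even one that is given $S$, outputs a valid response in $A$ with probability at most $V_S(\mathbf 1_A)$.

*Proof.* We may assume that the algorithm calls the model on every string it explores, and does so only after calling it on all shorter prefixes. This does not change the width. Let $\mu(x)$ be the probability that $x$ is valid and is called. It suffices to show that $\mu$ is a flow.

The event defining $\mu(xz)$ implies the event defining $\mu(x)$, and it holds for at most $N$ strings $z$ of each length. This gives condition 2 and the first part of condition 1.

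Now suppose that the position after $x$ is forced. The validity of $x$ does not depend on $\beta(x)$, and neither does the execution up to the first call on $x$. Hence the event defining $\mu(x)$ is independent of $\beta(x)$. The event defining $\mu(xa)$ also requires $\beta(x)=a$, so $\mu(xa)\le\mu(x)/2$. ∎

Expectations and norms of functions on $\{0,1\}^n$ refer to the uniform measure. The functional $V_S$ is monotone, subadditive and positively homogeneous. Conditions 2 and 1 give, respectively,
$$V_S(1)\le N,\qquad V_\emptyset(g)\le\mathbb E g.\tag{1}$$
Write $S\circ S'$ for the concatenation of two profiles. Then
$$V_{S\circ S'}(g)\le V_S\big(x\mapsto V_{S'}(g(x\,\cdot))\big).\tag{2}$$
Indeed, an $(S\circ S')$-flow $\mu$ restricts to an $S$-flow on the first part. For each $x$ filling the first part, either $\mu$ vanishes on all extensions of $x$, or $z\mapsto\mu(xz)/\mu(x)$ is an $S'$-flow.

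### 5.2 Concatenating and Hiding

Fix $q=1+1/b$, so that $q\le2$ and $q/(q-1)=b+1$.

**Definition 5.4.** A random profile $S$ of fixed length is *$C$-bounded* if, for every $g\ge0$,
$$\big(\mathbb E_S V_S(g)^q\big)^{1/q}\le C\|g\|_q.$$

**Lemma 5.5.** If $S$ is $C$-bounded, $S'$ is $C'$-bounded, and they are independent, then $S\circ S'$ is $CC'$-bounded.

*Proof.* Use (2), apply the bound for $S$ with $S'$ fixed, and then apply the bound for $S'$:
$$\mathbb E\,V_{S\circ S'}(g)^q\le C^q\,\mathbb E_x\mathbb E_{S'}V_{S'}(g(x\,\cdot))^q\le(CC')^q\,\mathbb E g^q.\qquad∎$$

For a random profile $S$ of length $n$, let $\mathrm{Hide}(S)$ be the profile made of $K$ slots of length $n$. One slot, chosen uniformly and independently of $S$, holds $S$. The others are empty.

**Lemma 5.6.** If $S$ is $C$-bounded, then $\mathrm{Hide}(S)$ is $(b+1)(N+CK^{-1/q})$-bounded.

*Proof.* Let $g_i$ be the expectation of $g$ conditioned on the first $i$ slots, for $0\le i\le K$. Put
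$$g_i^*=\max_{j\le i}g_j,\qquad\Delta_i=g_i^*-g_{i-1}^*\ge0.$$
Suppose that $S$ lies in slot $i$, and let $x$ be a uniform string filling the first $i-1$ slots. By (1) and (2),
$$V_{\mathrm{Hide}(S)}(g)\le\mathbb E_xV_S(g_i(x\,\cdot)).$$
We have $g_i\le g_{i-1}^*+\Delta_i$, and $g_{i-1}^*$ depends only on $x$. Subadditivity and (1) give
$$V_{\mathrm{Hide}(S)}(g)\le N\,\mathbb E g_K^*+\mathbb E_xV_S(\Delta_i(x\,\cdot)).$$
By Jensen's inequality and $C$-boundedness, the $q$-th moment of the last term, over $i$ and $S$, is at most
$$\frac{C^q}K\sum_{i=1}^K\mathbb E\Delta_i^q\le\frac{C^q}K\,\mathbb E\Big(\sum_{i=1}^K\Delta_i\Big)^q\le\frac{C^q}K\,\mathbb E(g_K^*)^q.$$
By Minkowski's inequality, the $L^q$ norm of $V_{\mathrm{Hide}(S)}(g)$ is therefore at most $(N+CK^{-1/q})\|g_K^*\|_q$. Fact 2.1 completes the proof. ∎

*Proof of Theorem 5.1.* Let $C=2(b+1)N$. Since $2N\le2^b<4N$, we have $2^b\le C\le4^b$. Hence
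$$(C^2/N)^q\le(C^2/N)\,C^{2/b}\le16\,C^2/N=K,$$
that is, $C^2K^{-1/q}\le N$.

Let $S_0$ consist of $b$ positions, all free. It is $C$-bounded, because $V_{S_0}(g)\le2^b\,\mathbb Eg$. Define
$$S_{j+1}=\mathrm{Hide}(S_j\circ S_j'),$$
where $S_j'$ is an independent copy of $S_j$. If $S_j$ is $C$-bounded, then Lemmas 5.5 and 5.6 bound $S_{j+1}$ with constant
$$(b+1)(N+C^2K^{-1/q})\le C.$$
Thus $S_D$ is $C$-bounded. It has length $b(2K)^D$ and $b2^D$ free positions.

Concatenate $m$ independent copies of $S_D$, and pad to length $L$ with an empty profile, which is $1$-bounded. The result $S$ has $H$ free positions and is $C^m$-bounded. By Lemma 5.3, the probability in the theorem is at most
$$\mathbb E_SV_S(\mathbf 1_A)\le C^m(|A|/2^L)^{1/q}\le4^{bm}\sqrt{|A|/2^L}.$$

Finally, the execution and the validity of its output are determined by at most $NL$ adaptively read bits of $\beta$. We may therefore draw $\beta$ from an $NL$-wise independent family, which has circuits of size $\mathrm{poly}(N,L)$. ∎

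### 5.3 Consequences

**Corollary 5.7.** Run any black-box scheme of width $N$ on the random model of Theorem 5.1, with a uniform $n$-bit payload. The probability that the response is valid and all $n$ bits are retrieved is at most $2^{-(n-4H/2^D)/2}$.

*Proof.* Fix the key. Let $A_w$ be the set of strings on which the retriever's output begins with $w\in\{0,1\}^n$. These sets are disjoint, so by concavity the average of $\sqrt{|A_w|/2^L}$ is at most $2^{-n/2}$. Apply Theorem 5.1 to each $w$, and use $bm=H/2^D$. ∎

*Proof of the first part of Theorem 2.5.* Take
$$D=\lfloor\log_K(1/\alpha)\rfloor,\quad m=\lambda^2,\quad L=\lfloor H/\alpha\rfloor,\quad n=4H/2^D+4.$$
By averaging, for some fixed model and payload the probability in Corollary 5.7 is at most $1/4$. An undetectable scheme outputs a valid response with probability $1-\mathrm{negl}(\lambda)$, and such a response has entropy $H\ge\alpha L$. So any achievable $R$ satisfies $RL-c\lambda\le n$ for large $\lambda$. Dividing by $L$ and letting $\lambda\to\infty$ gives $R\le4\alpha2^{-D}\le8\alpha^{1+1/\log K}$. ∎

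**Corollary 5.8.** Consider a black-box watermark of width $N$ whose detector accepts each fixed text with probability at most $\delta$ over the key. For every $L$ of the form $b(2K)^D$, there is a model of size $\mathrm{poly}(N,L)$ whose responses have length $L$ and entropy at least $L^{1/\log(2K)}$, on which the output is valid and detected with probability at most $16N^2\sqrt\delta$.

*Proof.* Apply Theorem 5.1 with $m=1$ to the set of accepted texts. Its expected density over the key is at most $\delta$, and $4^b\le16N^2$. Use concavity, and fix a model by averaging. ∎

## 6 Our Scheme

**Theorem 6.1.** Assume that PRFs exist. Let $N\ge2^{25}$, let $r$ be a power of two with $N\le r\le\mathrm{poly}(\lambda)$, and let
$$\gamma=\frac1{\log N-3\log\log N-9}.$$
There is an efficient, undetectable black-box scheme of width $N$ with the following property. For every efficient model, prompt and payload, except with negligible probability, each prefix $y[:L]$ of the response yields at least
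$$\frac{H_e(y[:L])}{50\,r^\gamma\log^5r}-\frac{2L}r-3\lambda$$
retrieved bits.

We use the parameters
$$d=\log r,\quad\ell=\log N,\quad\eta=1/\ell,\quad\theta=\ell/N,\quad\kappa=\ell-3\log\ell-2,$$
$$B_0=3d(\ell+1),\qquad B_1=B_0r^\gamma,\qquad h=\ell^2B_1.$$
Note that $d\ge\ell\ge25$ and $1/\gamma=\kappa-7>2$.

The key selects a PRF $F:\{0,1\}^*\times\{0,1,\leftarrow\}\to[0,1]$. Until Section 6.4 we take $F$ to be truly random, and consider a single response.

### 6.1 The Retriever

Cut the text into *frames* of $r$ tokens, and number the positions in each frame $1,\dots,r$. The positions $1,\dots,r-1$ form a complete binary search tree with $d$ levels. If $p$ is an odd multiple of $2^i$, its subtree is the open interval $(p-2^i,p+2^i)$. For a set $P$ of these positions, let $T(P)$ consist of $P$ and all its ancestors.

**Definition 6.2.** A set $P$ is *dense* if it is non-empty and $|T(P)|\le\kappa|P|$.

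> **Algorithm 1: the retriever $\mathsf{Retr}_k(y)$.** Begin with an empty code and empty sets $Q_0,Q_1,Q_\leftarrow$. For $t=1,\dots,\mathrm{len}(y)$, let $p$ be the position of $t$ in its frame.
>
> 1. If $p=r$, empty the three sets and move to the next $t$.
> 2. For each symbol $\sigma$ with $F(y[:t],\sigma)\le\theta$, add $p$ to $Q_\sigma$.
> 3. If some $Q_\sigma$ contains a dense set, append the first such $\sigma$ to the code and empty the three sets.
>
> Return $\mathrm{decode}(\text{code})$.

Step 3 is efficient. Working up from the leaves, compute
$$f(p)=\kappa\mathbf 1[p\in Q_\sigma]-1+\sum_{p'\text{ child of }p}\max(0,f(p')).$$
At the root, this is the maximum of $\kappa|T\cap Q_\sigma|-|T|$ over subtrees $T$ containing the root. It is non-negative exactly when $Q_\sigma$ contains a dense set.

To bound false alarms we weight subtrees, in the spirit of [WST95].

**Lemma 6.3.** If each position belongs to $Q$ independently with probability at most $\theta$, then $Q$ contains a dense set with probability at most $\eta$.

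*Proof.* Put $\zeta=(1-\eta)/2$. For a complete binary tree with $i$ levels, let
$$Z_i=\sum_{P\ne\emptyset}\zeta^{|T(P)|}\eta^{2|P|}.$$
Then $Z_0=0$ and $Z_{i+1}=\zeta\big((1+\eta^2)(1+Z_i)^2-1\big)$. If $Z_i\le\eta$, then
$$Z_{i+1}\le\zeta(2\eta+2\eta^2+2\eta^3+\eta^4)\le\eta.$$
Hence $Z_d\le\eta$.

Since $(1-\eta)^\kappa\ge(1-1/\ell)^\ell\ge1/4$, we have $\zeta^\kappa\eta^2\ge2^{-\kappa-2}\ell^{-2}=\theta$. Thus every dense $P$ satisfies $\theta^{|P|}\le\zeta^{|T(P)|}\eta^{2|P|}$. The lemma follows by a union bound. ∎

### 6.2 The Encoder

For a non-empty string $x$, let $\mathrm{due}(x)$ be the symbol that is due once the retriever has read all but the last token of $x$. Define
$$G(x)=F(x,\mathrm{due}(x)).$$
Let $G'(x)$ and $G''(x)$ be the values of $F(x,\cdot)$ at the other two symbols, in order. The encoder can evaluate $G$ by simulating the retriever, with no model calls.

The symbol $\mathrm{due}(x)$ depends only on the payload and on the values of $F$ at proper prefixes of $x$. By induction on length, **$G,G',G''$ are independent uniformly random functions**. The encoder will use $F$ only through $G$.

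The *weight* of a token is the smaller of its surprisal and $d$. The *coarsest* position in an interval of positions is the unique one divisible by the largest power of two. We regard a text that has reached `done` as continuing with zeros of weight zero. The encoder stops when its own text has reached `done`, and omits this padding.

> **Algorithm 2: the encoder $\mathsf{Steg}_k$.**
>
> **Warm-up.** Sample honestly, with private coins, until the total weight reaches $\lambda$. Then run phases one after another.
>
> **Phase.** The *clock* is the total weight since the phase began. The phase is *cut off* as soon as its text reaches the end of a frame.
>
> 1. Draw $\ln B$ uniformly from $[\ln B_0,\ln B_1]$, and $\phi$ uniformly from $[0,1)$. Put $s_j=(j+\phi)B$ and $M=\lfloor h/B-\phi\rfloor$.
> 2. Sample honestly until the clock reaches $s_0$.
> 3. Run rounds $j=1,\dots,M$.
> 4. Sample honestly until the clock reaches $h$.
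>
> **Round $j$.** Grow $N$ independent honest continuations of the text in parallel, one token at a time. A candidate *finishes* when its clock reaches $s_j$ or it reaches the end of the frame. Examine each candidate as soon as it finishes, breaking ties by index.
>
> 1. If it finished at a position $\tau<r$, let $a$ be the first position at which its clock was at least $s_{j-1}+3d$. Its *marker* is the coarsest position in $[a,\tau]$. Its *tag* is the whole text up to and including the marker.
> 2. Its *ticket* is $G(\text{tag})$ if it has a tag that was not used earlier in this round. Otherwise its ticket is a private uniform number in $[0,1]$.
> 3. Suppose $n$ candidates remain, including this one. If the ticket is at most $1/n$, adopt this candidate and end the round. Otherwise discard it.

Round $j$ begins with the clock in $[s_{j-1},s_{j-1}+d]$, and $B>3d$. So $a$ exists, and the tokens from the start of the round through $a$ have weight at least $2d$.

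No discarded candidate is longer than the adopted one. Different rounds therefore branch at disjoint ranges of lengths, and the width is at most $N$.

We say that a round *fails* if the adopted candidate has a tag with $G(\text{tag})>\theta$. Below, "the past" consists of the private coins and the values of $G$ that the encoder has used so far.

**Lemma 6.4.** Conditioned on the past, the adopted candidate is distributed as one honest continuation, and the round fails with probability at most $2\eta$.

*Proof.* Imagine all $N$ candidates sampled until they finish, and condition on them. Their tags are longer than all tags used in earlier rounds, and no tag is used twice. Hence the tickets are independent and uniform. The rule that accepts with probability $1/n$ then selects a uniform candidate. So the adopted index is independent of the candidates, which proves the first claim.

The value of $n$ at adoption is uniform in $\{1,\dots,N\}$. It is below $1/\theta$ with probability at most $1/(\theta N)=\eta$. Any tag has conditional probability at most $2^{-2d}\le N^{-2}$. So some other candidate shares the adopted candidate's tag with probability at most $1/N\le\eta$. Outside these two events, an adopted tag has $G(\text{tag})\le1/n\le\theta$. ∎

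It follows that the response has exactly the model's distribution. It also follows that the text of a phase is an honest sample, stopped when the clock reaches $h$ or the frame ends. In particular, **given the past, the text of a phase is independent of $(B,\phi)$**.

### 6.3 The Number of Retrieved Bits

The next lemma is what replaces saturation. Random shifts and scales are familiar from geometric approximation algorithms [Aro98, FRT04]. Here they give the sharp constant.

**Lemma 6.5.** Fix the text of a phase that is not cut off. Let $P$ be the set of its $M$ markers, which is a function of $(B,\phi)$. Then
$$\mathbb E_{B,\phi}\big[B\,|T(P)|\big]\le(1+\eta)h/\gamma.$$

*Proof.* For $0\le p\le r$, let $c(p)$ be the smaller of $h$ and the clock at position $p$. Set $c=0$ before the phase and $c=h$ after it. Consider a node whose subtree is the interval $(u,v)$, and call $w=c(v)-c(u)$ its *mass*. The masses on each level of the tree sum to $h$.

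Suppose that $(u,v)$ contains the marker of round $j$, which is the coarsest position in $[a,\tau]$. Both $u$ and $v$ are divisible by a larger power of two than any position between them. Therefore $u<a$ and $v>\tau$. This gives $c(u)<s_{j-1}+3d$ and $c(v)\ge s_j$, so
$$s_{j-1}\in\big(c(u)-3d,\;c(v)-B\big].$$

Let $\psi(x)=\min(1,\max(0,x-1))$. For fixed $B$, the progression $(\phi+\mathbb Z)B$ meets this interval with probability $\psi((w+3d)/B)$. This is zero unless $w>B_0-3d=3d\ell$, in which case $w+3d\le(1+\eta)w$. So the node belongs to $T(P)$ with probability at most $\psi((1+\eta)w/B)$.

The density of $B$ on $[B_0,B_1]$ is $1/(B\gamma d\ln2)$. For every $x>0$,
$$\int_0^\infty\psi(x/B)\,\mathrm dB=\frac x2+\int_{x/2}^x\Big(\frac xB-1\Big)\mathrm dB=x\ln2.$$
The node therefore contributes at most $(1+\eta)w/(\gamma d)$ to the expectation. The masses of all nodes sum to $dh$. ∎

Call a phase *good* if it is cut off, or if the markers of its rounds that did not fail form a dense set.

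**Lemma 6.6.** Conditioned on the past, a phase is good with probability at least $\eta/2$.

*Proof.* Let $E_1$ be the event that the phase is cut off or $|T(P)|\le(\kappa-5)h/B$. We have $(1+\eta)/\gamma=(1+\eta)(\kappa-7)\le\kappa-6$. Condition on the text of the phase, which is independent of $(B,\phi)$. Lemma 6.5 and Markov's inequality give
$$\Pr[E_1]\ge1-\frac{\kappa-6}{\kappa-5}\ge\eta.$$

Let $E_2$ be the event that more than $4\eta M$ rounds fail. Here we condition on $(B,\phi)$, and not on the text. By Lemma 6.4, the number of failures is stochastically dominated by a binomial variable with parameters $M$ and $2\eta$. Since $M\ge h/B-2\ge\ell^2-2$, the Chernoff bound gives
$$\Pr[E_2]\le e^{-2\eta M/3}\le e^{-\ell/2}\le\eta/2.$$

Suppose that $E_1$ holds, $E_2$ does not, and the phase is not cut off. Let $P'\subseteq P$ be the markers of the rounds that did not fail. Since $h/B\ge\ell^2$,
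$$|P'|\ge(1-4\eta)(h/B-2)\ge(1-5\eta)h/B.$$
Hence $\kappa|P'|\ge(\kappa-5)h/B\ge|T(P)|\ge|T(P')|$, so $P'$ is dense. ∎

**Lemma 6.7.** For truly random $F$, the retrieval guarantee of Theorem 6.1 fails with probability at most $3\cdot2^{-\lambda}$.

*Proof.* Within the first $L$ tokens, let $J$ be the number of phases that have ended. Let $A$ be the number of code symbols, and $W$ the number of those that were not due. We apply Fact 2.2 three times, and each conclusion holds for all $L$ at once.

*There are many phases.* Let $X$ be the surprisal of a token minus its weight. At most one of the two values of the token has probability below $1/r$, so $\mathbb E2^X\le1+1/r\le2^{2/r}$ given the preceding tokens. Hence $H_e(y[:L])$ exceeds the total weight by at most $2L/r+\lambda$. The warm-up has weight at most $\lambda+d$, and each phase has weight at most $h+d$. Since $2d\le h$,
$$H_e(y[:L])\le2h(J+1)+2L/r+2\lambda.\tag{3}$$

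*There are many symbols.* Let $X=-1$ for a good phase, and $X=0$ otherwise. By Lemma 6.6, $\mathbb E[2^X\mid\text{past}]\le1-\eta/4\le2^{-\eta/4}$. So at least $\eta J/4-\lambda$ of the phases are good. At most $L/r$ of them are cut off.

A symbol is appended during each of the other good phases. Otherwise, the due symbol $\sigma$ would stay fixed throughout the phase, and $Q_\sigma$ would not be emptied. It would then collect a dense set of markers, and the retriever would append a symbol. Therefore
$$A\ge\eta J/4-\lambda-L/r.\tag{4}$$

*Few symbols are wrong.* Condition on $G$ and on the encoder's coins. This fixes $y$, and leaves $G',G''$ uniform. Reveal their values along $y$ in order. Call the period between consecutive emptyings of the three sets an *epoch*. At most $A+L/r$ epochs end within the first $L$ tokens.

The due symbol is constant during an epoch, so the other two sets are filled according to fresh values of $G'$ and $G''$. By Lemma 6.3, the epoch ends with a wrong symbol with conditional probability at most $2\eta$. As $1+2\eta\le2^{1/4}$, we get
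$$W\le(A+L/r)/4+\lambda.\tag{5}$$

By Lemma 3.1 and (3)–(5), the number of retrieved bits is at least
$$A-2W\;\ge\;\frac{\eta J}8-\frac Lr-\frac{5\lambda}2\;\ge\;\frac{H_e(y[:L])}{16\ell h}-\frac{2L}r-3\lambda.$$
Finally, $16\ell h=48d\ell^3(\ell+1)r^\gamma\le50d^5r^\gamma$. ∎

### 6.4 Complete Undetectability

The warm-up, which we take from [CGZ24], separates different queries from one another.

*Proof of Theorem 6.1.* Both algorithms run in polynomial time, and the width is at most $N$. Failure of the retrieval guarantee can be recognized efficiently with oracle access to $F$. So Lemma 6.7 carries over to a PRF with negligible loss.

For undetectability, we may again replace the PRF by a random function. Consider a query whose warm-up ends with the string $x$. If the response ends earlier, it is simply an honest sample. Call the query *stale* if an earlier query evaluated $F$ at an extension of $x$.

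The possible warm-up strings form a prefix-free set, and each has probability at most $2^{-\lambda}$. Earlier queries evaluated $F$ at polynomially many strings, each of which extends at most one warm-up string. Hence a stale query ever occurs only with negligible probability.

Modify the encoder so that it completes stale queries honestly. In a query that is not stale, the values of $F$ at extensions of $x$ are independent and uniform given the history. By induction on length, so are the values of $G$ there. Lemma 6.4 then shows that the continuation is honest. The modified encoder thus answers every query with exactly the model's distribution, and it differs from the original with negligible probability. ∎

*Proof of the second part of Theorem 2.5.* Let $r$ be the least power of two that is at least
$$\big(c_1\log^5(1/\alpha)/\alpha\big)^{1/(1-\gamma)},$$
where $c_1$ is a large absolute constant. Then $r\ge1/\alpha\ge N$. Since $\gamma<1/2$, a large enough $c_1$ also ensures $\alpha r^{1-\gamma}\ge150\log^5r$.

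By Theorem 6.1, a response of length $L$ and entropy at least $\alpha L$ yields at least $L/r-3\lambda$ bits. So $R_N(\alpha)\ge1/r$. It remains to note that
$$\frac1{1-\gamma}=1+\frac1{\log N-3\log\log N-10}\le2.\qquad∎$$

The exponent in Corollary 5.8 is asymptotically tight as well.

**Corollary 6.8.** Under the assumptions of Theorem 6.1, there is an undetectable watermark of width $N$ with false-positive probability at most $2^{-\lambda}$ and the following guarantee. Only with negligible probability does it produce an undetected response of length at most $r$ and empirical entropy at least $300\lambda r^\gamma\log^5r$.

*Proof.* Add an independent uniform $\lambda$-bit string to the key, and use it as the payload. Accept a text if this string is retrieved from it. A fixed text is accepted with probability at most $2^{-\lambda}$. By Theorem 6.1, a response as in the statement yields at least $6\lambda-2-3\lambda\ge\lambda$ bits. ∎

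## 7 Limitations and Open Problems

Theorem 5.1 limits the number of candidates at each position. It says nothing about an encoder that has a total budget of $NL$ calls and spends it in bursts inside the clusters. It also relies on black-box access, and its hard models are artificial. We make no claim that real responses are clustered in this way.

Our scheme fixes the frame length in advance, which amounts to choosing a target entropy rate. It is not robust to edits. Its analysis gives an exponent below $1/2$ only for widths of about $2^{25}$ and above, whereas the impossibility result holds at every width.

Between the two bounds, the denominator of the exponent is determined up to an additive $O(\log\log N)$. We do not know whether it equals $\log N+O(1)$. We also do not know the exponent for small widths, beginning with $N=2$.
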